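# Sensor Scheduling for Target Tracking Within a Logarithmic Factor of the Optimal Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the activation of sensors that follow an object moving over $m$ locations according to a known Markov chain, which eventually leaves the network. The sensors are noiseless and report the exact location of an object in range. Their ranges cover all locations and may overlap. Each missed observation costs $1$ and each activation costs $c\in(0,1]$. For non-overlapping ranges, Atia, Veeravalli and Fuemmeler bounded the optimal cost from below by a $\mathrm{Q_{MDP}}$ relaxation, which can be too small by a factor of order $\sqrt m$. We give a deterministic polynomial-time algorithm that computes a lower bound and a policy whose cost is $O(\log m)$ times that bound, for every such chain and every overlap pattern. For overlapping ranges, this order is the best possible unless P = NP. The constants are very large, and noisy observation models are not covered.

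## I. Introduction

A network that tracks a moving object saves energy by leaving most of its sensors off. A missed observation then has two costs: the error itself, and the later effort of finding the object again. The second cost couples the scheduling decisions across sensors and across time.

Atia, Veeravalli and Fuemmeler [1] formulated this tradeoff as a partially observable Markov decision process (POMDP). Their main analytical results are lower bounds, obtained by revealing the object's location after each decision, as in the $\mathrm{Q_{MDP}}$ method [2]. They have no bound for their discrete overlapping model, and they assess the gap between policies and bounds by simulation.

Later work on this problem uses tree search [3] and reinforcement learning on the history since the last detection [4]. Both use a wide activation to recover a lost object, as we do. For general POMDPs, the informed bounds [5], [6] tighten $\mathrm{Q_{MDP}}$ by delaying the revelation. Approximation guarantees are known for neighboring problems that end at the first success, such as intercepting a Markov evader [7] and submodular ranking [8], [9]. In tracking, the time and place of each detection determine the next search, so those guarantees do not transfer. We know of no published polylogarithmic guarantee for the problem of [1].

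Here we obtain a factor $O(\log m)$, for both the policy and the lower bound, in the two noiseless models of [1]. We borrow approximate separation in the ellipsoid method [10], [11], geometric cost levels from latency problems [9], occupation measures [12], and backward cutting planes [13]. The new ingredients are a concave potential that measures the progress of a search (Section III-C) and a convex condition that ties energy to this progress (Section III-D).

Section II gives the model and the main theorem, and Section III proves it. Section IV compares the result with [1] and shows that its order is optimal. Section V concludes.

## II. Scheduling Problem

### A. Sensing, observation and cost models

The location $b_s$ at step $s$ is a Markov chain on $\{1,\dots,m\}\cup\{\tau\}$. The exit state $\tau$ is absorbing and is reached with probability one from every location. Let $P$ be the $m\times m$ transition matrix among locations, and put $\alpha_i=\sum_yP_{iy}$. Functions of the location are taken to be zero at $\tau$.

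Sensor $\ell\in\{1,\dots,n\}$ covers a set $\mathcal R_\ell$ of locations, and every location is covered by some sensor. Using its past observations, the controller chooses the active set $A_s$. It observes $b_s$ if $b_s=\tau$ or if $A_s$ covers $b_s$. Otherwise it sees an erasure. Step $s$ costs
$$\mathbf 1\{b_s\ne\tau\}\big(c|A_s|+\mathbf 1\{A_s\text{ does not cover }b_s\}\big),\qquad c\in(0,1].$$
This is the overlapping model with simple sensing of [1, Sec. II-B]. The model of [1, Sec. II-A] is the case $m=n$, $\mathcal R_\ell=\{\ell\}$.

### B. Optimal scheduling policy

Let $J^\mu(i)$ be the expected total cost of policy $\mu$ from the known location $b_0=i$. Its minimum $J^*(i)$ is attained by a deterministic policy [14]. A random initial location can be modeled by adding one location.

**Theorem 1.** *There are an absolute constant $C_0$ and a deterministic polynomial-time algorithm with the following property. Given an instance of the above model with rational $P$ and $c$, and a start $i_0$, it outputs a number $B$ and a deterministic finite-state policy $\mu$ such that*
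$$B\le J^*(i_0)\le J^\mu(i_0)\le C_0\ln(m+1)\,B .$$

## III. Approximate Solutions and Lower Bounds

Fix a set of at most $m$ sensors covering all locations. Activating it is a *sweep*, which costs at most $K=cm$. We assume $\alpha_{i_0}>0$, since otherwise every policy costs zero.

### A. $\mathrm{Q_{MDP}}$ based policies when sweeps are cheap

Let
$$\varphi(i)=\min_A\Big\{c\alpha_i|A|+\sum_{y\text{ not covered by }A}P_{iy}\Big\}.$$
Given the entire past, step $s+1$ costs at least $\varphi(b_s)$ in expectation. This gives the $\mathrm{Q_{MDP}}$ bound
$$J^*(i_0)\ge \mathsf E\sum_{s\ge0}\varphi(b_s).\tag{1}$$
Computing $\varphi(i)$ is a weighted set cover problem, with an extra singleton of weight $P_{iy}$ for each $y$. The greedy algorithm finds a set of value $\hat\varphi(i)\le(1+\ln m)\varphi(i)$ [15].

Suppose $K\le1$. Use the greedy set whenever the last location is known, and sweep after every miss. Each sweep costs no more than the preceding miss, so the total is at most $2\mathsf E\sum_s\hat\varphi(b_s)$. Theorem 1 follows with $B=\mathsf E\sum_s\hat\varphi(b_s)/\lceil 1+\log_2 m\rceil$.

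From now on $K>1$. Put
$$H=2\lfloor K\rfloor+5,\quad k=\max\{2^{20},\lceil\sqrt{2\log_2m}\,\rceil\},\quad L=k^2,\quad \kappa=2^{19},\quad\delta=L^{-2}.$$
Then $L=O(\log m)$, and $H$ and $2^L$ are polynomial in $m$.

### B. Episode-based policies

A *plan* $\pi$ is a sequence of at most $(H+1)/2$ pairs $(A_s,D_s)$. Here $D_s$ is a set of locations covered by $A_s$, and the last $D_s$ contains all locations. An *episode* activates $A_1,A_2,\dots$ and ends when $b_s\in D_s\cup\{\tau\}$. A detection outside $D_s$ is ignored and charged as a miss. Let $R_i(\pi)$ be the expected cost of the episode from $i$, and $b_{\rm end}$ its final state. We work with the inequalities
$$V(i)\le R_i(\pi)+\mathsf E_iV(b_{\rm end}).\tag{2}$$
The main task is to find a violated inequality (2) whenever $V\ge PV$ and $V$ exceeds a suitable multiple of $LJ^*$ somewhere.

Split step $s$ into two *stages*. Sensing occurs at stage $2s-1$. At stage $2s$ the miss is paid and the object moves. The state process is therefore $X_1=b_1$, $X_{2s}=X_{2s+1}=b_{s+1}$. An episode ending at stage $t$ costs its energy through $t$ plus $\lfloor t/2\rfloor$. It ends at stage $0$ if $b_1=\tau$.

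The ellipsoid method decides emptiness of a polyhedron from a separation oracle, in time polynomial in the dimension and in the encoding length of its inequalities [10, Thm. 6.4.1]. We use the following consequence.

**(E)** *Suppose a polynomial-time oracle either accepts a query point or returns an inequality that the point violates, of length bounded by a fixed polynomial. Then in polynomial time we obtain an accepted point or an infeasible system of returned inequalities.*

Indeed, if nothing is accepted, the answers are legitimate both for the empty polyhedron and for the polyhedron they define.

### C. A concave potential

A *reference plan* has at most $K+2$ steps, has total energy $c\sum_s|A_s|\le2K$, and ignores no detection. Its nonempty suffixes are also reference plans. Let $h_i(\pi)=1+\mathrm{Ent}/L\in[1,2]$, where $\mathrm{Ent}\le\ln H$ is the Shannon entropy of the ending stage. Define
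$$g(R,h)=LR+\sum_{u\in\mathcal U}\min\{uh,R\},\qquad \mathcal U=\{2^\nu c:-1\le \nu\le2L-2\}.$$
Every term is concave and nondecreasing, and $g\le3LR$. Let $W$ be the value of the finite stochastic shortest path problem
$$W(i)=\min_{\pi\text{ reference}}\big\{g(R_i(\pi),h_i(\pi))+\mathsf E_iW(b_{\rm end})\big\}.\tag{3}$$
The function $W$ is used only in the analysis.

**Lemma 1.** $W\le6LJ^*$.

*Proof.* Let $A_1,A_2,\dots$ be the sets that an optimal policy from $i$ uses while it sees only erasures. Let $s$ be least with $c(|A_1|+\dots+|A_s|)+s-1>K$. Replacing $A_s$ by a sweep gives a reference plan $\pi$. On every path, its episode costs at most twice what the optimal policy pays in the same steps. Given the path so far, the optimal policy subsequently pays at least $J^*(b_{\rm end})$ in expectation. Hence $R_i(\pi)+2\mathsf E_iJ^*(b_{\rm end})\le2J^*(i)$, and $6LJ^*$ is a supersolution of (3). ∎

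Fix $i$ with $\alpha_i>0$. **Until Section III-F, all probabilities are conditioned on $b_0=i$ and $b_1\ne\tau$.** A *rule* is a randomized stopping time $\sigma\in\{1,\dots,H\}$ of $X$ that stops no later than the exit. Stops with $\sigma<H$ and $X_\sigma\neq\tau$ are *voluntary*.

Let $\pi^*$ attain (3) at $i$, and let $T\le H-2$ be its ending stage. Let $C^*(t)$ be its energy through stage $t$ plus $\lfloor t/2\rfloor$, so that $C^*\le6K$. Put $R=\mathsf EC^*(T)$ and $h=1+\mathrm{Ent}(T)/L$. The first step either uses a sensor or misses, so $R\ge c$.

Let $\mathcal F_\sigma$ consist of the path through $\sigma$ and the randomization of $\sigma$. Put
$$R_\sigma=\mathsf E[C^*(T)-C^*(\sigma\wedge T)\mid\mathcal F_\sigma],$$
and define $h_\sigma$ like $h$, from the conditional law of $T$ given $\mathcal F_\sigma$. Then $\mathsf ER_\sigma\le R$ and $\mathsf Eh_\sigma\le h$. If $\sigma$ makes voluntary stops only at odd stages, we claim
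$$W(i)/\alpha_i-\mathsf EW(X_\sigma)\ge g(R,h)-\mathsf Eg(R_\sigma,h_\sigma).\tag{4}$$

Concavity of $g$ and of entropy gives $W(i)/\alpha_i\ge g(R,h)+\mathsf EW(X_T)$. On $\{\sigma<T\}$, the remaining suffix of $\pi^*$ is admissible in (3) and has expected cost at most $R_\sigma$. Thus
$$W(X_\sigma)\le g(R_\sigma,h_\sigma)+\mathsf E[W(X_T)\mid\mathcal F_\sigma].$$
This proves (4) when $\sigma\le T$. Taking $\sigma=1$ and applying Jensen's inequality at every $i$ gives $W\ge PW$. Optional stopping on $\{\sigma\ge T\}$ now gives (4) in general.

Let $\hat R$ be $c$ times a power of two, with $R\le\hat R<2R$. Define
$$\epsilon=\hat Rk^{-14},\qquad v_j=2^j\epsilon\ \ (0\le j\le L),\qquad \gamma_r=\hat Rk^{2-r}\ \ (0\le r\le13).$$
Let $t_j^*$ be the first stage with $C^*(t)>v_j$, or $H$ if there is none. Since $v_L\ge6K$, we have $t_L^*=H$. Finally put
$$t_0=\min\{t:\Pr[T\le t]>\delta\},\qquad t_1=t^*_{2k}.$$
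Markov's inequality gives $\Pr[T\ge t_1]\le R/v_{2k}<1/2$, so $t_0<t_1$.

Given $V\ge PV$, define the *credit* of a rule by
$$\Gamma(\sigma)=V(i)/\alpha_i-\mathsf EV(X_\sigma).$$
It is nonnegative and nondecreasing in $\sigma$. Call $i$ *critical* if it maximizes $V-\kappa W$ and the maximum is positive.

**Lemma 2.** *If $i$ is critical, every rule $\sigma$ satisfies:*

*(a)* $\mathsf EC^*(\sigma\wedge T)\le\Gamma(\sigma)/(\kappa L)$;

*(b)* $\mathsf E[C^*(T);\,\sigma\wedge T\ge t_1]\le\Gamma(\sigma)/(\kappa k)+\epsilon$;

*(c) if $\Pr[\sigma<t_0]\le1/2$, then $\Gamma(\sigma)>\kappa\gamma_{13}$.*

*Proof.* Postpone each voluntary stop at an even stage by one stage. This preserves $\Gamma$ and the hypothesis of (c), and can only increase the left sides of (a) and (b). So we may assume that (4) applies. By criticality,
$$\Gamma(\sigma)/\kappa\ge g(R,h)-\mathsf Eg(R_\sigma,h_\sigma).$$
By Jensen's inequality, each term of $g$ contributes a nonnegative amount to the right side. The term $LR$ contributes $L\,\mathsf EC^*(\sigma\wedge T)$, which proves (a).

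There are $k$ values $u\in\mathcal U\cap[R,2^kR)$. Each contributes at least
$$R-\mathsf E\min\{2^{k+1}R,R_\sigma\}\ge\mathsf E(R_\sigma-2^{k+1}R)^+.$$
The event in (b) belongs to $\mathcal F_\sigma$, so the left side of (b) is at most
$$\mathsf EC^*(\sigma\wedge T)+\mathsf E(R_\sigma-2^{k+1}R)^++2^{k+1}R^2/v_{2k}.$$
The first two terms sum to at most $\Gamma(\sigma)/(\kappa k)$. The third is at most $\epsilon$, because $2^{k-1}\ge k^{28}$.

For (c), take $u\in\mathcal U\cap(R/4,R/2]$, so that $\min\{uh,R\}=uh$. Let $\beta=\Pr[T\le t_0]>\delta$.

If $\beta\ge3/4$, then $\Pr[\sigma\ge T]\ge1/4$. On that event $R_\sigma=0$, so the term indexed by $u$ contributes at least $u/4$.

If $\beta<3/4$, note that $\Pr[T\le t_0\mid\mathcal F_\sigma]\in\{0,1\}$ on $\{\sigma\ge t_0\}$. Data processing and Pinsker's inequality give
$$L(h-\mathsf Eh_\sigma)\ge2\,\mathsf E\big(\Pr[T\le t_0\mid\mathcal F_\sigma]-\beta\big)^2\ge\delta^2 .$$
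The same term then contributes at least $u\delta^2/L$. In both cases the contribution is at least $R/(4L^5)>\gamma_{13}$. ∎

### D. Affordable activations

The constructions below depend only on $V,i,\hat R,t_0,t_1$. The algorithm will enumerate the last four.

An *activation vector* has entries $x_{t,\ell}\ge0$ for odd $t<H$, and zero entries at other stages. Put
$$x_t(y)=\sum_{\ell:\,y\in\mathcal R_\ell}x_{t,\ell},\qquad C_x(t)=c\sum_{s\le t}\sum_\ell x_{s,\ell},$$
$$\psi^x_t(y)=1-\prod_{\ell:\,y\in\mathcal R_\ell}(1-x_{t,\ell})^+\ \ge\ 1-e^{-x_t(y)}.$$
An *$x$-rule* is a rule whose probability of stopping voluntarily at $t$, given $X_1,\dots,X_t$ and $\sigma\ge t$, is at most $\psi_t^x(X_t)$. It is *Markov* if that probability depends only on $(t,X_t)$. The minimum of an $x$-rule and an independently randomized $x'$-rule is an $(x+x')$-rule. Define
$$\Phi_x(\sigma)=\mathsf E\big[C_x(\sigma)+\lfloor\sigma/2\rfloor+K\mathbf 1\{\sigma=H\}\big].$$

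**Lemma 3.** *For fixed $x$, linear programs in $\Phi_x(\sigma)$, $\Gamma(\sigma)$ and $\Pr[\sigma<t_0]$ over all $x$-rules can be solved in polynomial time, with a Markov solution. From a solution with $\Phi_x(\sigma)<\Gamma(\sigma)$ one can compute a plan violating (2).*

*Proof.* All three quantities are affine in $f_t(y)=\Pr[\sigma=t,X_t=y]$. Put $w_t(y)=\Pr[\sigma\ge t,X_t=y]$. The pair $(f,w)$ satisfies the flow equations of the chain, with $f=w$ at forced stops and $0\le f\le\psi^xw$ elsewhere. Conversely, each solution of these constraints is realized by the Markov rule that stops with probability $f/w$.

To implement that rule, activate each $(t,\ell)$ independently with probability $\min\{1,x_{t,\ell}\}$. Accept a detection at $(t,y)$ with probability $f/(\psi^xw)$, and sweep at stage $H$. This random plan has expected cost at most $\Phi_x(\sigma)$, so on average it violates (2). Fix its coins one at a time by conditional expectations, computed by backward recursion. ∎

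An *envelope* is a nondecreasing function $\bar C:\{1,\dots,H\}\to[0,2v_L]$. A vector $x$ with entries in $[0,1]$ is *affordable for $\bar C$* if the following holds for each $\lambda\in\{\gamma_0,\dots,\gamma_{12}\}$. There are functions $a_t=a_t(X_1,\dots,X_t)\in[0,\min\{1,x_t(X_t)\}]$ such that every rule $\sigma$ satisfies
$$\mathsf E\Big[C_x(\sigma)+\lambda\!\!\sum_{t\le\sigma,\ t<t_0}\!\!a_t-\bar C(\sigma)\sum_{t<\sigma}a_t\Big]\le\frac{\Gamma(\sigma)}{\kappa L}+\lambda\delta+\epsilon.\tag{5}$$
Informally, credit pays for the energy, except on paths that $x$ could already have detected. We call $x$ *strictly affordable* if (5) holds without the final $\epsilon$.

The set $\mathcal X(\bar C)$ of affordable vectors is convex, contains $0$, and grows with $\bar C$. It also has a truncation property.

**(T)** *If $x\in\mathcal X(\bar C)$ and the envelope $\bar C'$ agrees with $\bar C$ before $t_1$, then setting $x$ to zero from stage $t_1$ on gives a member of $\mathcal X(\bar C')$.*

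To see this, apply (5) to $\sigma\wedge(t_1-1)$, set $a_t=0$ for $t\ge t_1$, and use the monotonicity of $\Gamma$ and $\bar C'$.

The point of the next lemma is that its last term is not multiplied by $N$.

**Lemma 4.** *Let $x\in N\mathcal X(\bar C)$ with $N>0$, let $\sigma'$ be an $x$-rule, and let $\lambda\in\{\gamma_0,\dots,\gamma_{12}\}$. There is a $2x$-rule $\sigma\le\sigma'$ with*
$$\mathsf EC_x(\sigma)+\lambda\big(\Pr[\sigma<t_0]-\Pr[\sigma'<t_0]\big)\le N\Big(\frac{\Gamma(\sigma)}{\kappa L}+\lambda\delta+\epsilon\Big)+\mathsf E\bar C(\sigma').$$

*Proof.* Take the functions $a_t$ for $x/N$, and an independent exponential variable $\xi$ of mean one. Let $\rho$ stop voluntarily as soon as $N\sum_{s\le t}a_s\ge\xi$. Its conditional stopping probability is $1-e^{-Na_t}$, so it is an $x$-rule. Put $\sigma=\sigma'\wedge\rho$.

The difference of probabilities in the statement is at most $\mathsf E\sum_{t\le\sigma,\,t<t_0}Na_t$. Moreover,
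$$\mathsf E\Big[\bar C(\sigma)\,N\sum_{t<\sigma}a_t\Big]\le\mathsf E[\bar C(\sigma')\xi]=\mathsf E\bar C(\sigma').$$
Now multiply (5) by $N$. ∎

**Lemma 5.** *Given $\hat x$ with rational entries in $[0,1]$, one can in polynomial time either certify $\hat x\in\mathcal X(\bar C)$ or return an inequality violated by $\hat x$ and satisfied by all strictly affordable vectors. Its length is polynomially bounded, independently of $\hat x$.*

*Proof.* Fix $\lambda$, and let $Y\in[0,t-1]$ represent $\sum_{s<t}a_s$. Put
$$S_t(y;x,Y)=C_x(t)-\bar C(t)Y+V(y)/(\kappa L).$$
Let $F_t=S_t$ if $t=H$ or $y=\tau$. Otherwise let
$$F_t(y;x,Y)=\min_{0\le a\le\min\{1,x_t(y)\}}\Big\{\lambda a\mathbf 1\{t<t_0\}+\max\big\{S_t,\ \mathsf E[F_{t+1}(X_{t+1};x,Y+a)\mid X_t=y]\big\}\Big\}.$$
Set $F(x)=\mathsf EF_1(X_1;x,0)-V(i)/(\alpha_i\kappa L)-\lambda\delta$. By backward induction, (5) can be met exactly when $F(x)\le\epsilon$, and strictly exactly when $F(x)\le0$. Each $F_t$ is jointly convex in $(x,Y)$ and $2v_L$-Lipschitz in $Y$.

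We construct affine minorants of $F_t$ backward in $t$, one for each $y$ and each $Y$ on a grid of mesh $\eta=2^{-L}/(8H)$. Replace $F_{t+1}$ by the maximum of its minorants. The recursion becomes a linear program of polynomial size with parameters $(x,Y)$. An optimal dual solution at $(\hat x,Y)$ gives an affine minorant of $F_t$ that equals the program's value there.

Its $Y$-slope is a convex combination of slopes in $[-2v_L,0]$. The multiplier of $a\le x_t(y)$ can be taken at most $2v_L$, so its $x$-slopes are also bounded. The error at $\hat x$, uniformly in $Y$, grows by at most $4v_L\eta$ per stage, and so by at most $\epsilon/2$ in total. At each stage, round the coefficients down to a fixed grid fine enough to add at most $\epsilon/2$ overall. This keeps their lengths bounded, and it preserves minorants because the variables are nonnegative.

We obtain an affine $\underline F\le F$ with $\underline F(\hat x)\ge F(\hat x)-\epsilon$. If $\underline F(\hat x)>0$ for some $\lambda$, return $\underline F(x)\le0$. Otherwise $\hat x$ is affordable. ∎

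### E. Finding an improving plan

#### 1) Reducing the probability of a long episode

The procedure $\mathrm{Reduce}(\theta,q,\bar C)$ updates a pair $(x,\sigma)$, where $\sigma$ is a Markov $x$-rule. While $p=\Pr[\sigma\ge\theta]>2q$, it uses (E) and Lemma 5 to look for $z\in\mathcal X(\bar C)$ and numbers $0\le d_t(y)\le\min\{1,z_t(y)\}$ with
$$\sum_{t<\theta,\,y}d_t(y)\Pr[X_t=y,\sigma\ge\theta]\ge\frac p2,\qquad \sum_{t<t_0,\,y}d_t(y)\Pr[X_t=y,\sigma\ge t]\le\delta.\tag{6}$$
If (E) returns an infeasible system, the call *fails*. Otherwise it performs an *update*. It rounds $d$ down to multiples of $1/(4H)$, adds $z/H$ to $x$, and gives $\sigma$ an extra independent stop of probability $d_t(y)/(2H)$ at each $(t,y)$.

The result is again a Markov $x$-rule, since $d/(2H)\le1-e^{-d/H}$. After rounding, the first sum in (6) is at least $p/4$. Along any path the extra stopping probabilities before $\theta$ have a sum $\zeta\le1/2$, and one of these stops occurs with probability at least $\zeta/2$. Consequently, an update
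$$\text{multiplies }p\text{ by at most }1-\tfrac1{16H}\quad\text{and adds at most }\tfrac{\delta}{2H}\text{ to }\Pr[\sigma<t_0].\tag{7}$$

For stages $\theta_0\le\theta_1\le\cdots$, define the envelopes
$$\bar C_j(t)=\epsilon+\sum_{l<j}v_l\mathbf 1\{t\ge\theta_l\}.$$
If $\theta_l\le t^*_l$ for all $l<j$, then
$$C^*(t)\le\bar C_j(t)\qquad(t<t_j^*).\tag{8}$$
Indeed, if $l$ is least with $t<t_l^*$, then $C^*(t)\le v_l=\epsilon+v_0+\dots+v_{l-1}\le\bar C_j(t)$.

**Lemma 6.** *Suppose $i$ is critical, $\theta_l\le t_l^*$ for $l<j$, and $q\ge\Pr[\sigma\wedge T\ge t_j^*]$. Then $\mathrm{Reduce}(t_j^*,q,\bar C_j)$ does not fail.*

*Proof.* Updates preserve the hypothesis on $q$. It suffices to exhibit, whenever $p>2q$, a solution of (6) with $z$ strictly affordable. Write $\theta=t_j^*$, and let $z$ indicate the sensors that $\pi^*$ uses before $\theta$. For $t<\theta$ and $y\ne\tau$ put
$$d_t(y)=\Pr[T=t\mid X_t=y,\ \sigma\ge t],$$
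and put $d=0$ elsewhere. This is positive only where $\pi^*$ covers $y$.

Given $X_t=y$ and $\sigma\ge t$, the events $\{T=t\}$ and $\{\sigma\ge\theta\}$ are independent, because $\sigma$ is Markov. The first sum in (6) therefore equals $\Pr[T<\theta\le\sigma]\ge p-q\ge p/2$. The second is at most $\Pr[T<t_0]\le\delta$.

For affordability take $a_t=\mathbf 1\{T=t<\theta,\ X_t\ne\tau\}$. Every rule $\rho$ satisfies
$$C_z(\rho)\le C^*(\rho\wedge T)+\bar C_j(\rho)\sum_{t<\rho}a_t.$$
If $T<\rho\wedge\theta$, this follows from (8). Otherwise the first term on the right suffices. Lemma 2(a) and $\Pr[T<t_0]\le\delta$ now give (5) without $\epsilon$. ∎

#### 2) The search

Try every $i$ with $\alpha_i>0$, every possible $\hat R\in[c,12K]$, and all $1\le t_0<t_1\le H$. For each choice, initialize $\theta_0=\dots=\theta_{2k-1}=1$. Let $x^0=0$, and let $\sigma_0$ make no voluntary stops. Then execute rounds $r=0,\dots,12$.

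**One round of the search**

1. Start from $(x^r,\sigma_r)$. Delete all activations and voluntary stops at stages $t\ge t_1$.
2. For $j=0,\dots,2k-1$, call $\mathrm{Reduce}(\theta_j,q_j,\bar C_j)$ with $q_j=\gamma_r/(Lv_j)$. If a call fails, increase $\theta_j$ by one, raise $\theta_{j+1},\dots,\theta_{2k-1}$ as needed to keep the order, and restart from round $0$. Abandon the choice if $\theta_j>t_1$.
3. Branch over all nonincreasing sequences $q_{2k},\dots,q_L$ in $\{1,\frac12,\dots,2^{-L}\}$. For $j=2k,\dots,L$, let $\theta_j$ be the first stage in $[\max\{t_1,\theta_{j-1}\},H]$ at which $\mathrm{Reduce}(\theta_j,q_j,\bar C_j)$ succeeds. Failed calls are undone. Drop the branch if no stage succeeds.
4. Let $(x,\sigma')$ be the resulting pair. If some $2x$-rule has $\Phi_{2x}<\Gamma$, output a plan by Lemma 3 and halt. Otherwise set $x^{r+1}=2x$ and find a Markov $2x$-rule $\sigma_{r+1}$ with
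$$\Gamma(\sigma_{r+1})\le\kappa\gamma_{r+1},\qquad\Pr[\sigma_{r+1}<t_0]\le(r+2)/30.\tag{9}$$
Drop the branch if there is none.

Within a round, $\Pr[\sigma\ge\theta_j]$ does not increase when $j$ advances, and every $q_j\ge2^{-L}$. By (7), each branch retains at most $12HL$ updates per round, and each failed call obeys the same bound.

There are at most $2kH$ restarts per choice, and at most $4^{13(L+1)}$ branches between restarts. Both numbers are polynomial in $m$. Encoding lengths remain polynomial because $d$ is rounded and the number of rounds is constant. The search therefore takes polynomial time.

**Lemma 7.** *If $V\ge PV$ and $V\not\le\kappa W$, a violated inequality (2) can be found in polynomial time.*

*Proof.* Let $i$ be critical. If $\alpha_i=0$, then $V(i)>0$ violates (2) for every plan. Otherwise consider the correct choice of $i,\hat R,t_0,t_1$, and suppose that no plan is ever output.

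In every branch that reaches round $r$,
$$\mathsf EC^*(\sigma_r\wedge T)\le\gamma_r/L,\qquad \mathsf E[C^*(T);\,\sigma_r\wedge T\ge t_1]\le\gamma_{r+1}+\epsilon.\tag{10}$$
For $r=0$ this follows from $R\le\hat R$. For $r>0$ it follows from (9) and Lemma 2(a),(b).

*Restarts preserve $\theta_j\le t_j^*$ for $j<2k$.* For these $j$ we have $t_j^*\le t_1$, so step 1 does not change the event $\{\sigma\ge t_j^*\}$. Markov's inequality and (10) give $\Pr[\sigma\wedge T\ge t_j^*]\le q_j$. By Lemma 6, a failure implies $\theta_j<t_j^*$. Hence the choice is never abandoned. Consider the run after the last restart.

*A good branch.* Let $p_j=\Pr[\sigma\wedge T\ge t_j^*]$, evaluated just after step 1. In each round, follow the branch in which $q_j$, for $j\ge2k$, is the least power of two that is at least $\max\{p_j,2^{-L}\}$. By Lemma 6 and induction on $j$, step 3 succeeds with $\theta_j\le t_j^*$ throughout.

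The sum of the $v_j$ smaller than $C^*(T)$ is at most $2C^*(T)$. Thus (10) gives $\sum_{j\ge2k}v_jp_j\le2(\gamma_{r+1}+\epsilon)$. Since $q_j\le2p_j+2^{-L}$ for these $j$,
$$\sum_{j\ge2k}v_jq_j\le4\gamma_{r+1}+6\epsilon,\qquad\text{while}\qquad \sum_{j<2k}v_jq_j=2\gamma_{r+1}.$$
With $\bar C=\bar C_{L+1}$, it follows that
$$\mathsf E\bar C(\sigma')\le\epsilon+2\sum_jv_jq_j\le12\gamma_{r+1}+13\epsilon\le13\gamma_{r+1}.\tag{11}$$

*The energy.* The updates of this round add a member of $12L\,\mathcal X(\bar C)$ to $x$. The envelopes of all rounds agree before $t_1$, so (T) applies to the activations retained in step 1. Each round ends by doubling the vector. Hence $x\in N\mathcal X(\bar C)$ with
$$N=24L(2^r-1)+12L\le2^{17}L .$$
Therefore $N/(\kappa L)\le1/4$ and
$$N(\gamma_r\delta+\epsilon)\le2^{17}(\gamma_{r+1}+\gamma_{13})/k\le\gamma_{r+1}.$$
Apply Lemma 4 with $\lambda=\gamma_r$, and write $\omega=\Pr[\sigma<t_0]-\Pr[\sigma'<t_0]\ge0$. Using (11), we obtain a $2x$-rule $\sigma\le\sigma'$ with
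$$\mathsf EC_x(\sigma)+\gamma_r\omega\le\Gamma(\sigma)/4+14\gamma_{r+1}.\tag{12}$$

*The branch survives.* By (8) with $j=L$, and because $\bar C(H)=2v_L$, we have $\lfloor t/2\rfloor+K\mathbf 1\{t=H\}\le\bar C(t)$ for all $t$. So (11) and (12) give
$$\Phi_{2x}(\sigma)\le\Gamma(\sigma)/2+41\gamma_{r+1}.$$
No plan was output, so $\Gamma(\sigma)\le\Phi_{2x}(\sigma)$. Hence $\Gamma(\sigma)\le82\gamma_{r+1}$, and (12) yields $\omega\le35/k$.

By (7), the round raises the probability of stopping before $t_0$ by at most $6/L+35/k<1/30$. Initially, $\Pr[\sigma_0<t_0]\le\delta<1/30$. Thus $\sigma$ satisfies (9), and Lemma 3 finds a Markov rule that does too.

The branch therefore completes round $12$. Then $\Gamma(\sigma_{13})\le\kappa\gamma_{13}$ and $\Pr[\sigma_{13}<t_0]\le14/30$, contradicting Lemma 2(c). ∎

### F. Lower bounds

*Proof of Theorem 1.* For $v>0$, apply (E) with the following oracle for $V\in\mathbb R^m$. First check $V\ge PV$ and $V(i_0)\ge v$. Then run the algorithm of Lemma 7, and accept if no violated inequality is found. Plans are deterministic and have $O(m)$ steps, so the inequalities (2) have polynomially bounded length.

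If a point is accepted, Lemmas 7 and 1 give
$$v\le V(i_0)\le\kappa W(i_0)\le6\kappa LJ^*(i_0).\tag{13}$$

Otherwise we obtain an infeasible system of polynomial size. Let $\mathcal M$ consist of its plans, their nonempty suffixes, and the one-step sweep. Solve, by linear programming, the finite decision problem that selects a plan of $\mathcal M$ at the start of each episode.

The value $V^{\mathcal M}$ satisfies (2) for all plans in $\mathcal M$. It also satisfies $V^{\mathcal M}\ge PV^{\mathcal M}$, because after one step an episode either ends or continues with a plan in $\mathcal M$. Infeasibility forces $V^{\mathcal M}(i_0)<v$. We thus have a deterministic finite-state policy of cost less than $v$.

Start with $v$ equal to the cost of always sweeping, and halve $v$ until a point is accepted. Acceptance must occur once $v\le J^*(i_0)$. Since $J^*(i_0)\ge c\alpha_{i_0}$, this takes polynomially many trials. The policy from the preceding trial, or the sweeping policy if there was none, costs at most $2v$. By (13), the number $B=v/(6\kappa L)$ satisfies
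$$B\le J^*(i_0)\le J^\mu(i_0)\le12\kappa L\,B.\qquad∎$$

## IV. Results and Comparisons

We first compare Theorem 1 with the bound (1), which is the bound of [1] for non-overlapping ranges.

**Proposition 1.** *For arbitrarily large $n$, there are non-overlapping instances in which $J^*(i_0)$ exceeds the right side of (1) by a factor $\Omega(\sqrt n)$.*

*Proof.* Take $n=M^2+1$ and $c=1/M$. From $i_0$ the object moves uniformly to one of the other $M^2$ cells. At each later step it stays there with probability $1-1/M$ and exits otherwise. The right side of (1) is $2-1/M$.

Fix a deterministic policy. Along the sequence of erasures, rank the cells by their first activation in steps $1,\dots,M$, with unactivated cells last. With probability at least $1/(2e)$, the object occupies a cell of rank above $M^2/2$ and remains through step $M$. It is then either missed $M$ times or found after at least $M^2/2$ activations. Hence $J^*(i_0)\ge M/(4e)$. ∎

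The bound $B$ is within $O(\log n)$ of the optimum on these and all other non-overlapping instances. With overlap, the order of the policy guarantee cannot be improved.

**Proposition 2.** *Fix $\eta\in(0,1)$. Unless P = NP, no polynomial-time algorithm outputs a deterministic finite-state policy of cost at most $(1-\eta)(\ln m)J^*(i_0)$ on all overlapping instances with large $m$.*

*Proof.* Take a set cover instance with $M$ elements. Make the elements locations and the sets sensors, and add a start location to any one range. The object moves to a uniform element and then exits. With $c=1/M$, activating $A$ costs $1/M$ times the sum of $|A|$ and the number of uncovered elements.

Adding one set for each uncovered element turns a policy $\mu$ into a cover of size at most $MJ^\mu(i_0)$. It follows that $MJ^*(i_0)$ is the minimum cover size. Dinur and Steurer [16, Cor. 1.5] proved that, for every $\eta'>0$, it is NP-hard to approximate set cover within $1-\eta'$ times the natural logarithm of the instance size. Since $m=M+1$, the claim follows. ∎

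## V. Conclusions

For noiseless sensors with overlapping ranges, the best polynomial-time approximation factor for the combined energy and tracking cost is $\Theta(\log m)$, unless P = NP. The algorithm also computes a lower bound within that factor, and it needs no mixing, sparsity or geometric assumption on the motion.

The constant $C_0$ and the running time are far too large for practical use. For non-overlapping ranges we prove the $O(\log n)$ guarantee but no matching hardness. The proof relies on a detection revealing the exact location, so it does not apply to the probabilistic and Gaussian observation models of [1].
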